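# How Often Is Often Enough? The Critical Update Frequency of Asynchronous Consensus ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how often the nodes of a network must update for asynchronous consensus ADMM to converge on non-convex problems. Only the long-run fraction $f$ of iterations in which each node updates is prescribed, and a sleeping node also blocks its neighbors. On every connected network, convergence on all semialgebraic problems is guaranteed if and only if $f>1-1/\gamma^*$, where $\gamma^*$ is the fractional domination number. At and below this value, a single polynomial problem defeats the algorithm however large the penalties are: under a fixed schedule and from an open set of initial states, no limit point is stationary. The exact region of node-dependent frequencies is also obtained. When $K\ge3$ nodes may skip updates arbitrarily, the threshold is $1-1/K$ regardless of topology. Finally, a cooperative localization problem is shown to attain the threshold.

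## I. Introduction

Battery-powered nodes in sensing and localization networks save energy by sleeping. Their energy budgets typically fix the fraction of time for which they operate, but not when or for how long they are absent. A distributed algorithm for such networks should therefore come with a guarantee stated in terms of average activity.

Kumar, Jain, and Rajawat [1] proposed an asynchronous alternating direction method of multipliers (ADMM) for non-convex problems on such networks. Their method has two distinctive features: each node $k$ is described by an update frequency $f_k$, and a sleeping node prevents all its neighbors from updating. Their analysis compensates for a small $f_k$ through a large penalty parameter, which suggests that every positive frequency is acceptable.

Other deterministic analyses of non-convex block and ADMM methods generally require every block to update within each window of a fixed length [2], [3], [5]–[7]. This requirement has recently been removed for randomized rules [8], under a conditional probability bound that must hold at every iteration. Neither hypothesis follows from average activity. This work asks which long-run frequencies suffice by themselves, and how the answer depends on the network.

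The first contribution is an exact answer for every connected network and every frequency vector, in the form of a weighted fractional domination number. The main part of the proof is a polynomial problem in which a large gradient is passed around the network, always staying at a node that cannot update. The second contribution is the corresponding answer when updates may be skipped arbitrarily. The third is a failure at the critical frequency for the localization objective of [1].

Sec. II describes the algorithm and the schedules. Sec. III contains the main result, and Sec. IV treats arbitrary skipping. Sec. V concerns localization, and Sec. VI concludes. Proofs are in the appendices.

## II. Problem Formulation

### A. Background

Let $\mathcal G$ be a connected graph on $\mathcal K=\{1,\dots,K\}$, $K\ge2$, and let $\mathcal N_k$ consist of $k$ and its neighbors. Node $k$ owns a vector $z_k\in\mathcal X_k$. The problem is

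$$\min_{z\in\mathcal X}\ \sum_{k=1}^K\Big(g_k(\{z_j\}_{j\in\mathcal N_k})+h_k(z_k)\Big),\qquad \mathcal X=\prod_k\mathcal X_k. \tag{1}$$

Write $g=\sum_kg_k$, and let $F$ be the objective, extended by $+\infty$ outside $\mathcal X$. A point is *stationary* if $0\in\partial F(z)$. The problem is *semialgebraic* if $F$ is.

At iteration $t$ of the asynchronous proximal ADMM [1, Algorithm 2], the nodes $j$ in a set $S^t$ compute

$$z_j^{t+1}=\arg\min_{z_j\in\mathcal X_j}\ h_j(z_j)+\sum_{k\in\mathcal N_j}\Big(\langle y^t_{kj},x^t_{kj}-z_j\rangle+\frac{\rho_k}{2}\|x^t_{kj}-z_j\|^2\Big),$$

while $z_j^{t+1}=z_j^t$ for $j\notin S^t$. Then, for all $k$ and $j\in\mathcal N_k$,

$$x_{kj}^{t+1}=z_j^{t+1}-\frac{\nabla_jg_k(z^{[t+1]_k})+y^t_{kj}}{\rho_k},\qquad y_{kj}^{t+1}=y_{kj}^t+\rho_k(x_{kj}^{t+1}-z_j^{t+1}). \tag{2}$$

Here $z^1\in\mathcal X$, and the delayed indices satisfy $\max\{1,t-T_k\}\le[t]_k\le t$. The algorithm is run without a stopping test.

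For $t\ge3$, (2) gives $y_{kj}^t=-\nabla_jg_k(z^{[t]_k})$ and $\rho_kx^t_{kj}+y^t_{kj}=\rho_kz_j^t+2y^t_{kj}-y^{t-1}_{kj}$. Set $R_j=\sum_{k\in\mathcal N_j}\rho_k$ and $G^t=\sum_k\nabla g_k(z^{[t]_k})$. The update of $j\in S^t$ becomes

$$z_j^{t+1}=\arg\min_{z_j\in\mathcal X_j}\ h_j(z_j)+\langle 2G_j^t-G_j^{t-1},z_j\rangle+\frac{R_j}{2}\|z_j-z_j^t\|^2, \tag{3}$$

which is a block form of the forward-reflected-backward step of [11]. A run *starts at rest* if $x^1_{kj}=z_j^1$ and $y^1_{kj}=-\nabla_jg_k(z^1)$. In that case (3) holds for all $t\ge1$, with $z^0=z^1$ and $G^0=G^1$.

### B. Schedules and update frequencies

A schedule $(S^t)$ has *frequencies at least* $\mathbf f\in(0,1]^K$ if

$$\liminf_{t\to\infty}\frac1t\,\big|\{i\le t:k\in S^i\}\big|\ge f_k\qquad\text{for all }k.$$

A node can update only after hearing from all its neighbors. Accordingly, a *sleep schedule* is one of the form

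$$S^t=\mathcal K\setminus\bigcup_{w\in W^t}\mathcal N_w,$$

where $W^t$ is the set of sleeping nodes. As in [1], a sleeping node may defer the steps (2) until it wakes. A long sleep does not age its gradient, since all arguments of its cost function are frozen meanwhile.

The relevant graph parameter is the value of the linear program

$$\Gamma(\mathbf f)=\min\Big\{\sum_k(1-f_k)\lambda_k:\ \lambda\ge0,\ \sum_{k\in\mathcal N_w}\lambda_k\ge1\ \text{ for all }w\Big\}. \tag{4}$$

The minimum of $\sum_k\lambda_k$ under the same constraints is the *fractional domination number* $\gamma^*$. For a common frequency $f$, the condition $\Gamma(\mathbf f)<1$ reads

$$f>f^*:=1-1/\gamma^*.$$

### C. Examples

**Example 1.** A $d$-regular graph has $\gamma^*=K/(d+1)$, as is seen by taking uniform weights and by summing the constraints. Thus $f^*=1-(d+1)/K$, which equals $0.97$ on a ring of 100 nodes. On a tree, $\gamma^*$ is the size of a smallest dominating set [12]. In general, $f^*=0$ exactly when some node is adjacent to all the others.

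**Example 2.** The networks simulated in [1] lie in the unit square. They have an anchor at the center of the square and one at the center of each quadrant. With communication range $0.5$, the latter four dominate the network, so $f^*\le3/4$ for every placement of the other nodes. With range $0.8$, the central anchor reaches all nodes, so $f^*=0$.

## III. The Critical Frequency for Sleeping Nodes

This section first gives a sufficient condition for convergence and then a mechanism for failure. The two are matched through the dual of (4).

### A. Convergence analysis

**Assumption 1.** Each $g_k$ is continuously differentiable near $\mathcal X$, and $\nabla g_k$ is $L_k$-Lipschitz on $\mathcal X$.

**Assumption 2.** Each $\mathcal X_k$ is nonempty, convex, and compact. Each $h_k$ is convex and real-valued.

**Assumption 3.** The penalties satisfy $\rho_k>(2T_k+\tfrac32)L_k$.

Assumption 3 does not involve $f_k$. It follows from the penalty condition of [1], which requires in particular that $\rho_k>\max\{7,|\mathcal N_k|T_k^2/f_k\}L_k$.

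**Lemma 1.** *Under Assumptions 1–3, the following hold for every schedule.*

*(a) $\sum_t\|z^{t+1}-z^t\|^2<\infty$.*

*(b) If $S^t=\mathcal K$ infinitely often, then $(z^t)$ has a stationary limit point.*

*(c) If $\{t:S^t=\mathcal K\}$ has positive lower density and the problem is semialgebraic, then $\sum_t\|z^{t+1}-z^t\|<\infty$ and $z^t$ converges to a stationary point.*

The proof, given in Appendix A, combines a delay estimate of the kind used in [6] with the Łojasiewicz technique of [13], [14]. It is the easier half of the analysis.

### B. Relays

A run is said to *fail* if no limit point of $(z^t)$ is stationary. Failing runs are built from the following combinatorial object.

A *relay* is an $m$-periodic sequence $(A_j,u_j,v_j)_{j\in\mathbb Z}$, $m\ge4$, of update sets $A_j\subset\mathcal K$, *hosts* $u_j\in\mathcal K$, and *holders* $v_j\in\mathcal K$. The holders must not all be equal, and for all $j$:

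- **(R1)** $u_j\in A_j$ and $u_{j+1}\notin A_j$;
- **(R2)** $v_{j-1},v_j\notin A_j$;
- **(R3)** $v_{j+1}\in A_j$ whenever $v_{j+1}\ne v_j$;
- **(R4)** $u_j,u_{j+1},v_j,v_{j+1}$ lie in a common $\mathcal N_k$.

The index $j$ is a *handover* if $v_{j+1}\ne v_j$, and is *quiet* if $v_{j-1}=v_j=v_{j+1}$.

A relay defines a problem as follows. For $j=1,\dots,m$, node $u_j$ owns a *spin* $s_j$. The indices are extended to $\mathbb Z$ by $s_{j+m}=-s_j$. Each holder $v$ owns one *height* $a_v$, and a node left without variables is given a dummy one. All variables range over $[-1,1]$, and $h_k=0$.

Fix a possibly empty $m$-periodic set $J$ of quiet indices, and $m$-periodic constants $c_j\in(0,1]$. Put $d_j(a)=c_ja^3$ for $j\in J$, and $d_j(a)=a^2$ otherwise. Define $\phi_j(a)=a$ if $j-1$ is a handover, and $\phi_j=\phi_{j-1}-d_j$ otherwise. For a handover $j$, let

$$\psi_j=\phi_j-d_{j+1},\qquad e_j=a_{v_{j+1}}-\psi_j(a_{v_j}),$$

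and let $e_j=0$ for all other $j$. The objective is

$$g=\sum_{j=1}^m\mu_jE_j,\qquad \mu_j=\frac{1-s_js_{j+1}}2,\qquad E_j=1+\phi_j(a_{v_j})+e_j^2. \tag{5}$$

By (R4), each summand can be assigned to some $g_k$, so (5) has the form (1). Its degree is at most six if $J=\emptyset$, and at most eight in general. The constants $L_k$ are bounded in terms of $m$ alone.

Intuitively, the spins form a ring with a sign twist, so some neighboring pair $s_j,s_{j+1}$ must disagree. This costs about $1+a_{v_j}$. Node $v_j$ therefore has a gradient of order one, but it is not allowed to update. Before it is released, the disagreement moves on to a slightly cheaper position held by another node.

A *relay schedule* consists of phases $n=1,2,\dots$, where phase $n$ uses the set $A_n$ for $\ell_n$ iterations.

**Lemma 2.** *Consider (5) with undelayed gradients and arbitrary penalties $\rho_k\ge2$. There is an initial state with the following properties.*

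*(a) If $J=\emptyset$, there is a constant $C$ such that every relay schedule with $\ell_n\ge Cn^2$ fails. This remains true if, after each non-handover phase $n$, finitely many iterations are inserted in which neither $v_n$ nor $u_{n+1}$ updates. Each such schedule also fails from all sufficiently close initial states $(x^1,y^1,z^1)$.*

*(b) For any $J$, there is a failing relay schedule with $\ell_n=O(n^2)$ for $n\notin J$ and $\ell_n\sim\kappa R_{u_n}n^3/c_n$ for $n\in J$, where $\kappa>0$ is a constant. In all but $O(n^2)$ iterations of each phase $n\in J$, the set $A_n$ can be replaced by $\mathcal K\setminus\{v_n\}$ without changing the iterates.*

The proof is given in Appendix B. The inserted iterations in (a) may be arbitrarily many, so they can be made to determine the frequencies.

### C. The threshold

**Theorem 1.** *Let $\mathcal G$ be connected and $\mathbf f\in(0,1]^K$.*

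*(a) Let $\Gamma(\mathbf f)<1$. Under Assumptions 1–3, every sleep schedule with frequencies at least $\mathbf f$ produces a stationary limit point. If the problem is semialgebraic, the whole sequence $(z^t)$ has finite length and converges to a stationary point.*

*(b) Let $\Gamma(\mathbf f)\ge1$. There is a problem (1), depending only on $\mathcal G$, with box constraints, $h_k=0$, and polynomial costs of degree at most six, that has the following property. For any penalties $\rho_k\ge2$, some sleep schedule with frequencies at least $\mathbf f$ fails from a nonempty open set of initial states, even with undelayed gradients.*

*In particular, a common frequency $f\in(0,1]$ guarantees convergence on all semialgebraic problems if and only if $f>1-1/\gamma^*$.*

The proof is given in Appendix C. In (b), the frequencies exist as limits, and one schedule serves the whole open set. Under Assumption 3, the increments and consensus errors of these runs still tend to zero, by Lemma 1(a) and (2). A stopping test based on those quantities does not detect the failure.

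**Remark 1.** The proof of [1, Theorem 1] uses windows of $T$ iterations in which node $k$ updates at least $f_kT$ times. If one $T$ serves for all starting times, the gaps between updates are bounded, and Theorem 1(b) does not apply. If $f_k$ is read as a long-run frequency, Theorem 1(b) shows that the stationarity conclusion can fail. Since the problem does not depend on the penalties, no condition requiring them to be large restores it. The costs can be made to have globally Lipschitz gradients by a smooth cutoff outside $\mathcal X$, which leaves the iterates unchanged.

**Remark 2.** Cycling along the edges of a cube, away from all stationary points, goes back to Powell [9], and (5) is inspired by that example. Powell's example concerns exact coordinate minimization. It does not survive proximal updates in an essentially cyclic order [5], [7]. The smooth convex counterexample for block descent in [10] also concerns exact minimization. On the positive side, asynchronous non-convex ADMM with a fusion center is analyzed in [4], and slowly growing gaps are allowed in [15] for convex problems. None of these works gives a threshold on frequencies.

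## IV. Arbitrarily Skipped Updates

The algorithm of [1] also lets a node skip its own update while still transmitting to its neighbors. Then $S^t$ can be any subset of $\mathcal K$, and the topology no longer matters.

**Theorem 2.** *Let $\mathcal G$ be connected, $K\ge3$, and $\mathbf f\in(0,1]^K$.*

*(a) If $\sum_k(1-f_k)<1$, then under Assumptions 1–3 the conclusions of Theorem 1(a) hold for every schedule with frequencies at least $\mathbf f$.*

*(b) If $\sum_k(1-f_k)\ge1$, then for any $\rho_k\ge2$ there is a failing run with undelayed gradients and frequencies at least $\mathbf f$. The problem has box constraints and polynomial costs of degree at most eight, with $L_k$ bounded in terms of $\mathcal G$ alone.*

The proof is given in Appendix D. The critical common frequency is thus $1-1/K$. In any connected network of 1000 nodes, it is not enough for every node to update in $99.9\%$ of the iterations.

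## V. Application to Cooperative Localization

In the localization problem of [1], $z_k\in\mathbb R^2$ is the estimated position of node $k$. A link $\{k,j\}$ with weight $w_{kj}\ge0$ and measured range $\delta_{kj}\ge0$ contributes

$$w_{kj}\Big(\delta_{kj}-\sqrt{\|z_k-z_j\|^2+\epsilon}\Big)^2 \tag{6}$$

to the objective, shared equally between $g_k$ and $g_j$. Here $\epsilon>0$ is a smoothing parameter. The set $\mathcal X_k$ is a single point for an anchor and a disc for a sensor. Such problems are semialgebraic, so Theorem 1(a) applies. The next result shows that their special form does not in general lower the threshold.

**Theorem 3.** *For every $\epsilon>0$, there is a localization problem with four sensors and seven anchors, on a network with $f^*=1/4$, that has the following property. For any penalties $\rho_k\ge204$, there is a failing run with undelayed gradients under a sleep schedule in which every node has frequency exactly $1/4$.*

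In the run constructed in Appendix E, three position estimates converge to a common point while the fourth circles that point forever. The instance is deliberately special: it is symmetric, and its ranges are inconsistent and partly zero. No claim is made about typical measurements or random sleep patterns.

## VI. Conclusion

Long-run update frequencies guarantee the convergence of asynchronous proximal consensus ADMM on semialgebraic problems exactly when a weighted fractional domination number is below one. Outside that region, larger penalties do not help, and an additional property of the schedule, such as bounded gaps, is needed. The counterexamples use vector variables at the nodes, as permitted in [1]. The thresholds for one scalar variable per node, and for the majorized variant of [1], are not determined here.

## Appendix A: Proof of Lemma 1

Let $\Delta^t=z^{t+1}-z^t$, and let $D_k^t$ be the norm of its restriction to $\mathcal N_k$. Put $\tau=2+\max_kT_k$ and $\eta_t^2=\sum_{d=1}^{\tau}\|\Delta^{t-d}\|^2$. Throughout, $t$ is large and $C$ denotes constants independent of $t$.

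*(a)* The optimality condition of (3) gives

$$h_j(z_j^{t+1})-h_j(z_j^t)\le-\langle2G_j^t-G_j^{t-1},\Delta_j^t\rangle-R_j\|\Delta_j^t\|^2,$$

and this holds trivially for $j\notin S^t$. Sum over $j$, use $\sum_jR_j\|\Delta^t_j\|^2=\sum_k\rho_k(D_k^t)^2$, and add the quadratic upper bound for each $g_k$. The resulting gradient error of node $k$ is

$$\big(\nabla g_k(z^t)-\nabla g_k(z^{[t]_k})\big)+\big(\nabla g_k(z^{[t-1]_k})-\nabla g_k(z^{[t]_k})\big).$$

Therefore

$$F(z^{t+1})-F(z^t)\le\sum_k\Big[-\Big(\rho_k-\frac{L_k}2\Big)(D_k^t)^2+L_kD_k^t\Big(\sum_{d=1}^{T_k}D_k^{t-d}+\sum_{d=1}^{T_k+1}D_k^{t-d}\Big)\Big].$$

Bound each of the $2T_k+1$ products by half the sum of the squares, and sum over time. With $c=\min_k(\rho_k-(2T_k+\frac32)L_k)>0$, this yields

$$F(z^{t'})+c\sum_{i=t}^{t'-1}\|\Delta^i\|^2\le F(z^t)+C\eta_t^2,\qquad t'>t.$$

Since $F$ is bounded on $\mathcal X$, (a) follows, and $\eta_t\to0$. The same inequality gives $\limsup F(z^t)\le\liminf F(z^t)$, so $F(z^t)$ has a limit $F_\infty$. With $Q_t=\sum_{i\ge t}\|\Delta^i\|^2$,

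$$cQ_t\le F(z^t)-F_\infty+C\eta_t^2. \tag{7}$$

*(b)* Call $t$ *full* if $S^{t-1}=\mathcal K$. For such $t$, (3) shows that

$$\nabla g(z^t)-2G^{t-1}+G^{t-2}-(R_j\Delta_j^{t-1})_j\in\partial F(z^t).$$

Hence

$$\operatorname{dist}(0,\partial F(z^t))\le C\eta_t. \tag{8}$$

The set $\mathcal X$ is compact and $\partial F$ has closed graph, which proves (b).

*(c)* The following result is used [13, Theorem 3.1]. If a semialgebraic function $F$ has closed domain and is continuous on it, then near each stationary point $\bar z$ one has $|F(z)-F(\bar z)|^\theta\le C\operatorname{dist}(0,\partial F(z))$ for some $\theta\in(0,1)$. Near non-stationary points this is trivial.

Covering the compact level set $\{F=F_\infty\}$ by finitely many such neighborhoods gives one exponent $\theta\in(\frac12,1)$ that is valid at all $z^t$ with $t$ large. By (7) and (8), every large full $t$ satisfies $Q_t\le C\eta_t^{1/\theta}$, and so $Q_t^{2\theta}\le C\eta_t^2$.

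By positive lower density, there is an integer $M\ge2$ such that $(t+\tau,Mt]$ contains at least $t$ full indices for all large $t$. Summing over them gives $t\,Q_{Mt}^{2\theta}\le CQ_t$.

Put $\beta=1/(2\theta-1)>1$ and $b_n=M^{n\beta}Q_{M^n}$. Since $2\theta\beta-1=\beta$, it follows that $b_{n+1}^{2\theta}\le Cb_n$, so $(b_n)$ is bounded. By the Cauchy–Schwarz inequality,

$$\sum_{M^n\le t<M^{n+1}}\|\Delta^t\|\le(M^{n+1}Q_{M^n})^{1/2}=O(M^{-n(\beta-1)/2}).$$

These bounds are summable, and the limit of $z^t$ is stationary by (b). ∎

## Appendix B: Proof of Lemma 2

Call $-\partial g/\partial\xi$ the *force* on a variable $\xi$. The *effective force* is twice the force at $z^t$ minus the force at $z^{t-1}$. By (3), an updated variable of node $k$ moves by its effective force divided by $R_k\ge4$, and is then clipped to $[-1,1]$.

The force on $s_i$ is $\frac12(s_{i-1}E_{i-1}+s_{i+1}E_i)$. Whether or not $j-1$ is a handover, the definitions give

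$$E_{j-1}-E_j=d_j(a_{v_{j-1}})-e_{j-1}+e_{j-1}^2-e_j^2. \tag{9}$$

If $j$ is a handover, then neither $j$ nor $j+1$ is quiet. In that case $d_j(a)=d_{j+1}(a)=a^2$, and

$$a^2\le a-\psi_j(a)\le ma^2\qquad(0\le a\le1). \tag{10}$$

In Steps 1 and 2, implied constants depend only on the relay, the $c_j$, and the penalties. The number $\bar\alpha>0$ is sufficiently small in terms of these.

**Step 1: The invariant.** Call the pair $(z^{t-1},z^t)$ *$n$-ready* if the following hold.

1. In both points, $s_{n-m}=\dots=s_{n-1}=1$.
2. There are $\alpha_{n-m},\dots,\alpha_n\in(0,\bar\alpha)$ such that $|\alpha_{i+1}-\psi_i(\alpha_i)|<\alpha_i^4$ at handovers and $\alpha_{i+1}=\alpha_i$ elsewhere. In $z^t$, each height $a_v$ equals $\alpha_i$ for the largest $i\le n$ with $v_i=v$.
3. Each height differs by less than $\alpha_n^4$ between the two points.

A 1-ready start at rest exists: choose $\alpha_{1-m}\in(0,\bar\alpha)$ and follow the recursion in condition 2 without error.

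Consider an $n$-ready pair, and write $\alpha=\alpha_n$. By (10),

$$a_v=\alpha+O(\alpha^2),\qquad e_j=O(\alpha^2),\qquad E_j=1+\alpha+O(\alpha^2) \tag{11}$$

for all $v$ and $j$. Condition 2 also gives

$$e_{n-1}=O(\alpha^4),\qquad e_{n-2}=O(\alpha^4). \tag{12}$$

For the second estimate, suppose that $n-2$ is a handover. Then $v_n\ne v_{n-2}$, since otherwise (R2) and (R3) would conflict at index $n-1$. Hence $a_{v_{n-2}}=\alpha_{n-2}$ and $a_{v_{n-1}}=\alpha_{n-1}$, as required.

**Step 2: One phase.** Run $A_n$ from an $n$-ready pair. The following claims are proved together, by induction over the iterations:

- only $s_n$ moves, together with $a_{v_{n+1}}$ if $n$ is a handover;
- $s_n$ is nondecreasing;
- $|e_n|$ does not exceed its maximum over the starting pair.

While these hold, so does (11). Moreover, $e_{n-1}$ and $E_{n-1}$ are constant by (R2). The only weights in (5) that can be nonzero are $\mu_{n-1}=(1-s_n)/2$ and $\mu_n=(1+s_n)/2$.

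*Heights.* Only the heights of $v_{n-1},v_n,v_{n+1}$ can feel a force, and the first two are not updated. If $n$ is a handover, $a_{v_{n+1}}$ is updated, and its force is $-2\mu_ne_n$. With $R=R_{v_{n+1}}$,

$$e_n^{t+1}=(1-4\mu_n^t/R)\,e_n^t+(2\mu_n^{t-1}/R)\,e_n^{t-1}.$$

Since $R\ge4$ and $\mu_n^{t-1}\le\mu_n^t$,

$$|e_n^{t+1}|\le(1-2\mu_n^t/R)\max\{|e_n^t|,|e_n^{t-1}|\}. \tag{13}$$

In particular, no height is clipped.

*The spin $s_n$.* Its force is $(E_{n-1}-E_n)/2$. By (9), (11), and (12), its effective force is $\frac12d_n(\alpha)(1+O(\alpha))>0$. It therefore rises from $-1$ to $1$ in

$$\frac{4R_{u_n}}{d_n(\alpha)}\,(1+O(\alpha)) \tag{14}$$

iterations, and stays there.

*The spin $s_{n-1}$.* Its force is $\frac12(E_{n-2}-E_{n-1})+\mu_nE_{n-1}$. The second term contributes at least $\mu_n^t$ to the effective force. By (11), the first contributes at least $-C_1\alpha^2$ for a constant $C_1$. The effective force is thus positive once $\mu_n^t>C_1\alpha^2$.

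Before that time, the heights have moved by only $O(\alpha^4)$. Indeed, they move only if $n$ is a handover. In that case $d_n(\alpha)=\alpha^2$, so $\mu_n$ exceeds $C_1\alpha^2$ after $O(1)$ iterations, and each of these moves $a_{v_{n+1}}$ by $O(\alpha^4)$. During this initial period, (9) and (12) show that the first term contributes $\frac12d_{n-1}(\alpha)(1+O(\alpha))>0$. Hence $s_{n-1}$ stays at $1$ throughout.

*The other spins.* For $n-m+2\le i\le n-2$, the effective force on $s_i$ is $1+O(\alpha)$, so $s_i$ stays at $1$. The spin $s_{n-m+1}=-s_{n+1}$ is not updated, by (R1). This completes the induction.

Once $s_n=1$, (13) makes $e_n$ decay geometrically. After $O(\log(1/\alpha))$ further iterations, the pair is $(n+1)$-ready with $\alpha_{n+1}=a_{v_{n+1}}$. It remains so however long the phase continues. Each phase will be taken at least this long, and to include at least two iterations after $s_n$ reaches $1$.

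**Step 3: Failure.** At a handover $i$,

$$1/\alpha_{i+1}-1/\alpha_i=N_i+O(\alpha_i),$$

where $N_i\in[1,m]$ is the coefficient of $a^2$ in $a-\psi_i(a)$. Consequently $\alpha_n\to0$, and for some $\kappa_0>0$,

$$1/\alpha_n\sim\kappa_0n,\qquad 1/\alpha_n\le1/\alpha_1+2mn. \tag{15}$$

At every limit point of $(z^t)$, all heights vanish and $\sum_j\mu_j=1$. Lowering all heights by a small $\sigma>0$ is feasible and changes $g$ by $-\sigma+O(\sigma^2)$. Hence no limit point is stationary.

**Step 4: Proof of (a).** By (14) and (15), phases of length at least $Cn^2$ suffice.

At the end of a non-handover phase $n$, the last two iterates coincide. The only height with nonzero force is $a_{v_n}$, and every spin except $s_{n+1}$ is pressed strictly against its bound. Iterations in which neither $v_n$ nor $u_{n+1}$ updates therefore change nothing.

Now fix such a schedule and perturb the initial state. The finitely many iterations before phase $m+1$ depend continuously on that state. In the unperturbed run, each of $s_1,\dots,s_m$ is updated at least twice after reaching $1$. Until phase $m+1$, its value before clipping is strictly greater than $1$ in every such update.

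For a sufficiently small perturbation, condition 1 therefore holds exactly at the start of phase $m+1$. Conditions 2 and 3 are open conditions on the heights. So the perturbed run is $(m+1)$-ready, with $\alpha_{m+1}$ at least half its unperturbed value. By (15), $C$ can be chosen in advance to allow for this factor. Steps 2 and 3 then apply from phase $m+1$ onward.

**Step 5: Proof of (b).** End each phase as soon as Step 2 permits. The stated lengths follow from (14) and (15), with $\kappa=4\kappa_0^3$.

Let $n\in J$. Since $n$ is quiet, no height other than $a_{v_n}$ feels a force during phase $n$. While $s_n\le1-\alpha$, the spin $s_{n+1}=-1$ has force $\frac12(s_nE_n-E_{n+1})$ and effective force at most $-\alpha/2+O(\alpha^2)<0$. The remaining spins other than $s_n$ are pressed against their bounds, by Step 2.

During this time, $\mathcal K\setminus\{v_n\}$ thus produces the same iterates as $A_n$. The remainder of the phase takes $O(\alpha/d_n(\alpha))=O(n^2)$ iterations. ∎

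## Appendix C: Proof of Theorem 1

*(a)* Let $\lambda$ solve (4). If $S^t\ne\mathcal K$, some node sleeps, and so $\sum_{k\notin S^t}\lambda_k\ge1$. Averaging over time shows that $\{t:S^t\ne\mathcal K\}$ has upper density at most $\sum_k(1-f_k)\lambda_k<1$. Lemma 1 applies.

*(b)* No node $k$ has $\mathcal N_k=\mathcal K$, since otherwise $\Gamma(\mathbf f)\le1-f_k<1$.

**A closed walk.** Let $\mathcal M$ contain one node for each inclusion-maximal set among the $\mathcal N_k$. For each $k$, choose $\bar k\in\mathcal M$ with $\mathcal N_k\subseteq\mathcal N_{\bar k}$. The sets $\mathcal N_v$, $v\in\mathcal M$, are pairwise incomparable and cover $\mathcal K$. In particular, $|\mathcal M|\ge2$.

If $j\in\mathcal N_k$, then $j\in\mathcal N_{\bar k}$, and hence $\bar k\in\mathcal N_j\subseteq\mathcal N_{\bar j}$. The map $k\mapsto\bar k$ fixes $\mathcal M$ and sends adjacent nodes to adjacent or equal nodes. So $\mathcal M$ induces a connected subgraph. Fix a closed walk in this subgraph that visits all of $\mathcal M$.

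**The relay.** When exactly the nodes outside $\mathcal N_u$ sleep, the set of updating nodes is

$$D(u)=\{k:\mathcal N_k\subseteq\mathcal N_u\},\qquad u\in D(u)\subseteq\mathcal N_u.$$

Consider a visit of the walk to $v$, with predecessor $v^-$ and successor $v^+$. Choose $b\in\mathcal N_{v^-}\setminus\mathcal N_v$, and write $\mathcal N_v\setminus\mathcal N_{v^-}=\{w_1,\dots,w_r\}$. Assign to this visit a block of indices with holder $v$ and successive hosts

$$b,\ v^-,\ w_1,\ v^-,\ w_2,\ v^-,\ \dots,\ w_r,\ v^-,\ v^+.$$

The last entry is omitted if $v^+=v^-$, so the last host is $v^+$ in either case. Concatenate the blocks along the walk, and put $A_j=D(u_j)$. The relay conditions are verified as follows.

- **(R2).** The node $v$ lies in $\mathcal N_v$ and in $\mathcal N_{v^-}$, but not in $\mathcal N_b$. So $v,v^-\notin D(b)$. Next, $v\notin D(v^\pm)$ by incomparability. Finally, $v\notin D(w_i)$ because $v^-\in\mathcal N_v\setminus\mathcal N_{w_i}$.
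- **(R1).** It was just shown that $v^-\notin D(b)$. The nodes $v^-$ and $w_i$ are distinct and non-adjacent. If $v^+\ne v^-$, then $v^+\notin D(v^-)$ by incomparability. The first host $b'$ of the next block lies outside $\mathcal N_{v^+}$.
- **(R3).** The handover is the last index of the block, and $v^+\in D(v^+)$.
- **(R4).** For the first index of the block, the nodes concerned lie in $\mathcal N_{v^-}$. For every other index they lie in $\mathcal N_v$, which contains $b'$.

Take the problem (5) with $J=\emptyset$. It depends only on $\mathcal G$.

**Places to sleep.** Every node $w$ has a non-handover index $j(w)$ with $v_{j(w)},u_{j(w)+1}\in\mathcal N_w$. To see this, take a visit to $v=\bar w$. If $w\in\mathcal N_{v^-}$, use the first index of its block. Otherwise $w$ is one of the hosts $w_i$, and the preceding index serves.

**Frequencies.** By linear programming duality,

$$\Gamma(\mathbf f)=\max\Big\{\sum_wp_w:\ p\ge0,\ \sum_{w\in\mathcal N_k}p_w\le1-f_k\ \text{ for all }k\Big\}.$$

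Since $\Gamma(\mathbf f)\ge1$, there is a feasible $p$ with $\sum_wp_w=1$.

Take $\ell_n=\lceil Cn^2\rceil$. In the $i$-th period of the relay, and for each $w$, insert after the phase of index $j(w)$ a stretch of $\lfloor p_wi^3\rfloor$ iterations in which only $w$ sleeps. This is a sleep schedule, and by Lemma 2(a) it fails from an open set of initial states.

The $i$-th period has length $i^3+O(i^2)$, which is negligible compared with the total elapsed time. Node $k$ therefore has limiting frequency $1-\sum_{w\in\mathcal N_k}p_w\ge f_k$. ∎

## Appendix D: Proof of Theorem 2

*(a)* The set $\{t:S^t\ne\mathcal K\}$ has upper density at most $\sum_k(1-f_k)<1$, so Lemma 1 applies.

*(b)* Fix a closed walk through all nodes. Consider a visit to $v$, with predecessor $v^-$ and successor $v^+$. Since $\mathcal G$ is connected and $K\ge3$, some $b\notin\{v^-,v\}$ is adjacent to $v^-$ or to $v$.

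Assign to the visit the holder $v$ and the hosts $b,v^-,b,v^-,v^+$, omitting the last if $v^+=v^-$. Put $A_j=\{u_j\}$. Consecutive hosts differ, no host in the block equals $v$, the first differs from $v^-$, and the last is $v^+$. This gives (R1)–(R3). Each triple $\{b,v^-,v\}$ and each triple $\{v^-,v,v^+\}$ lies in some $\mathcal N_k$, which gives (R4). The second index of every block is quiet.

Let $p_k=(1-f_k)/\sum_i(1-f_i)$, so that $p_k\le1-f_k$. For each $k$ with $p_k>0$, put into $J$ one quiet index per period with holder $k$. Set $c_j=c\,R_{u_j}/p_{v_j}$, with $c>0$ so small that all $c_j\le1$.

By Lemma 2(b), a phase $n\in J$ has length $\sim(\kappa/c)\,p_{v_n}n^3$ and can use $\mathcal K\setminus\{v_n\}$ in all but $O(n^2)$ iterations. The other phases have length $O(n^2)$. In this failing run, node $k$ has frequency $1-p_k\ge f_k$. ∎

## Appendix E: Proof of Theorem 3

**The objective.** Identify $\mathbb R^2$ with $\mathbb C$. Let $\omega=e^{2\pi\mathrm i/3}$ and $\nu=(-1+3\mathrm i)/\sqrt{10}$. The sensor variables are $p$ and $q_0,q_1,q_2$, with indices modulo 3, each confined to the disc of radius 2 about the origin. The anchors are at $0$, $-\omega^j$, and $\omega^j\nu$ for $j=0,1,2$.

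Define $B$ by $3+2B=100(1+\epsilon)$. The links with nonzero weight in (6) are as follows.

| Link | Weight | Range |
|---|---|---|
| $p$ to $q_j$ | $1/2$ | $0$ |
| $q_j$ to $-\omega^j$ | $1/2$ | $0$ |
| $q_j$ to $\omega^j\nu$ | $50(1+\epsilon)$ | $\sqrt{1+\epsilon}$ |
| $p$ to $0$ | $B$ | $(1+\frac3{2B})\sqrt{1+\epsilon}$ |

With $\bar q=q_0+q_1+q_2$, the objective is, up to a constant,

$$g=\Psi(|p|)-\langle p,\bar q\rangle+\sum_jU(\omega^{-j}q_j),$$

where

$$\Psi'(r)=(3+2B)\,r\Big(1-\sqrt{\tfrac{1+\epsilon}{r^2+\epsilon}}\Big),$$

$$U(q)=\tfrac12|q|^2+\tfrac12|q+1|^2+50(1+\epsilon)\big(\sqrt{1+\epsilon}-\sqrt{|q-\nu|^2+\epsilon}\big)^2.$$

Thus $\Psi'(1)=0$, $\Psi''(1)=100$, $\nabla U(0)=1$, and

$$H:=\nabla^2U(0)=\begin{pmatrix}12&-30\\-30&92\end{pmatrix}.$$

The eigenvalues of $H$ are $2$ and $102$, and $\zeta:=H^{-1}\mathrm i=(5+2\mathrm i)/34$.

**The network.** Let $o_j$ be the anchor at $-\omega^{j+1}$ for $j=0,1,2$, and let $o_3$ be the anchor at $\nu$. From the complete graph delete the links $o_0o_1$, $o_2o_3$, $o_3p$, the three links $o_jq_j$, and the links from $o_0$ to the three remaining anchors. No deleted link has nonzero weight.

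The sets $\mathcal K\setminus\mathcal N_{o_i}$, $i=0,\dots,3$, partition $\mathcal K$, and each contains exactly one sensor. So any one sensor can be moved alone, by letting the corresponding $o_i$ sleep.

Summing the constraints in (4) over the four nodes $o_i$ gives $3\sum_k\lambda_k\ge4$. Placing weight $1/3$ on each sensor is feasible. Hence $\gamma^*=4/3$ and $f^*=1/4$.

**The invariant.** The run consists of stages $n\ge n_0$, with $n_0$ large. Implied constants may depend on $\epsilon$ and the penalties. At the start of stage $n$, it is required that

$$|q_l-\omega^l\zeta\,l^{-2}|\le0.01\,l^{-3}\qquad(l=n-2,\,n-1,\,n),$$

$$p=\omega^n(1+\sigma)e^{\mathrm i\vartheta},\qquad|\sigma|\le0.01\,n^{-3},\qquad0\le\vartheta\le2n^{-2}.$$

The previous iterate must have the same $p$ and be within $n^{-4}$ of the current one. A suitable start at rest meets these requirements for $n=n_0$.

Since $1+\omega^{-1}+\omega^{-2}=0$ and $\omega^{-1}+2\omega^{-2}=\omega-1$, the invariant gives

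$$|n^3\omega^{-n}\bar q-\xi|\le0.03+O(1/n),\qquad \xi:=2\zeta(\omega-1).$$

Here $|\xi|<0.55$, $\operatorname{Im}\xi>0.078$, and $5\pi/6<\arg\xi<\pi$. It follows that $\operatorname{Im}(\xi e^{-\mathrm i\vartheta})>0.078$ for $0\le\vartheta\le2\pi/3+o(1)$. Thus $|\bar q|\le0.6\,n^{-3}$, and the tangential component of $\bar q$ along this arc is at least $0.04\,n^{-3}$.

**Moving $p$.** Update $p$ alone, and let $\eta\le1/204$ be its step size $1/R_k$. While $\sigma=O(n^{-3})$, (3) reads in polar coordinates

$$\sigma^{t+1}=(1-200\eta)\sigma^t+100\eta\,\sigma^{t-1}+\eta\,\bar q_{\rm rad}+O(n^{-4}),$$

$$\vartheta^{t+1}=\vartheta^t+\eta\,\bar q_{\rm tan}+O(n^{-4}),$$

where $\bar q_{\rm rad}$ and $\bar q_{\rm tan}$ are the radial and tangential components of $\bar q$ at $p$. In particular,

$$|\sigma^{t+1}|\le(1-100\eta)\max\{|\sigma^t|,|\sigma^{t-1}|\}+0.7\,\eta\,n^{-3}.$$

So the bound $|\sigma|\le0.01\,n^{-3}$ persists, and improves to $0.008\,n^{-3}$ after $O(1)$ iterations. Each increment of $\vartheta$ lies between $0.03\,\eta n^{-3}$ and $0.7\,\eta n^{-3}$.

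Stop as soon as $\vartheta\ge2\pi/3+(n+1)^{-2}$. This takes $\ell_n=\Theta(n^3)$ iterations and overshoots by at most $0.004\,n^{-3}$. The rotated position $\tilde p=\omega^{-(n+1)}p$ then satisfies

$$|\tilde p-1-\mathrm i(n+1)^{-2}|\le0.012\,n^{-3}+O(n^{-4}).$$

**Moving $q_{n+1}$.** Next, update $q_{n+1}$ alone for $\ell_n+\ell_{n-1}+\ell_{n-2}$ iterations, where $\ell_l=0$ for $l<n_0$. In the variable $\tilde q=\omega^{-(n+1)}q_{n+1}$, its gradient is $\nabla U(\tilde q)-\tilde p$. By the inverse function theorem, this vanishes at a point

$$q^*=H^{-1}(\tilde p-1)+O(n^{-4}).$$

Since $\|H^{-1}\|=1/2$, the point $q^*$ is within $0.006\,n^{-3}+O(n^{-4})$ of $\zeta(n+1)^{-2}$.

The error $r=\tilde q-q^*$ is $O(n^{-2})$ before and after the first of these iterations. From then on, with step size $\eta'\le1/204$,

$$r^{t+1}=(I-2\eta'H)\,r^t+\eta'H\,r^{t-1}+O(n^{-2})\,(|r^t|+|r^{t-1}|).$$

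In the maximum norm of an eigenbasis of $H$, this gives $\|r^{t+1}\|\le(1-\eta')\max\{\|r^t\|,\|r^{t-1}\|\}$ for large $n$. The error is therefore exponentially small at the end of the stage, and the invariant holds for $n+1$. The disc constraints are never active.

**Frequencies and limit points.** After stage $n$, both $p$ and $q_{n+1}$ have been updated exactly $\sum_{l\le n}\ell_l=\Theta(n^4)$ times, and a stage takes $O(n^3)$ iterations. Each of the four update sets is thus used with frequency $1/4$. Since these sets partition $\mathcal K$, every node has frequency $1/4$.

At every limit point, $q_0=q_1=q_2=0$ and $|p|=1$. There

$$\sum_j|\nabla_{q_j}g|^2=\sum_j|\omega^j-p|^2=6,$$

and the $q_j$ are interior to their discs. Hence no limit point is stationary. ∎
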